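# Neural Optimal Transport Maps Can Be Learned at the Parametric Rate in $L^1$ from Every Source Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual adversarial solvers learn an optimal transport (OT) map with two neural networks. For fixed architectures and $n$ samples, Tarasov et al. (2026) bound the statistical part of the squared $L^2$ error by $O(n^{-1/2})$, whatever the source distribution. This leaves open whether many points are misplaced by $n^{-1/4}$ or a few points are misplaced badly. We show that the standard solver can make the first kind of error, and that only the second kind is unavoidable. A thresholded semi-dual objective has $L^1$ error $O(n^{-1/2})$, plus the usual approximation error, with no Poincaré inequality, density bound or connectedness assumption. The reason is the o-minimal geometry of neural networks. Having few parameters is not enough: for two $C^s$ potentials in dimension $D\ge2$, the worst-case rate is $n^{-\alpha/2}$ up to logarithms, where $\alpha=\max\{\frac12,\frac{s-1}{s+D-2}\}$.

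## 1 Introduction

Neural OT solvers estimate the OT map $T^*$ from a source $p$ to a target $q$ using unpaired samples. A widely used family trains a convex potential against a map network (Makkuva et al., 2020; Rout et al., 2022). Tarasov et al. (2026) proved the first generalization bound for this family. For fixed networks it reads

$$\mathbb E\|\widehat T^R-T^*\|^2_{L^2(p)}\lesssim \text{approximation errors}+n^{-1/2}.\tag{1}$$

The constant does not depend on $p$, so the data may form separate clusters or concentrate near a low-dimensional set. However, the guaranteed distance to $T^*$ decays only as $n^{-1/4}$, although finitely many parameters are fitted. The parametric rate is known under a Poincaré inequality for $p$ (Divol et al., 2025), which excludes separated clusters.

Two different behaviours fit (1). A constant fraction of the points may be misplaced by $n^{-1/4}$, or a fraction $n^{-1/2}$ may be misplaced by a constant. The $L^1(p)$ error tells them apart. We therefore ask: *can a neural OT map be learned with mean error $n^{-1/2}$, uniformly over all sources?*

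**Contributions.** The answer is yes. *First*, we introduce a thresholded semi-dual solver and bound its error through a geometric constant of the potential class (Theorem 4.1). *Second*, we show that this constant is finite for every fixed architecture with the usual activations (Theorem 4.2). This gives Lipschitz stability of neural OT maps (Corollary 4.3) and the parametric rate (Theorem 4.4), both uniformly over sources. *Third*, we show that this rate is optimal and that the standard solver can be as slow as $n^{-1/4}$ (Theorem 4.5). *Finally*, we find the sharp exponent for potentials that are only $C^s$ (Theorem 4.6). It has a phase transition at the Morse–Sard threshold $s=D$.

**Notations.** The sets $\mathcal X,\mathcal Y\subset\mathbb R^D$ are convex and compact, with nonempty interior. The source $p$ is any absolutely continuous distribution on $\mathcal X$, and $q$ is any distribution on $\mathcal Y$. Independent samples of sizes $N,M\ge2$ give empirical measures $\widehat p,\widehat q$, and $n=\min\{N,M\}$. We write $pf=\int f\,dp$, $T_\#$ for the push-forward, $|\cdot|$ for the Euclidean norm, and $\mathrm{TV}(q,q')=\sup_A|q(A)-q'(A)|$.

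## 2 Background and object of study

**Semi-dual OT.** For a continuous potential $\varphi$ on $\mathcal Y$ and $x\in\mathbb R^D$, let

$$\overline\varphi(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-\varphi(y)\},\qquad \mathcal L(\varphi)=p\overline\varphi+q\varphi .$$

If $\varphi$ is $\beta$-strongly convex, the maximizer is $T_\varphi(x)=\nabla\overline\varphi(x)$, and $T_\varphi$ is $\beta^{-1}$-Lipschitz. The Fenchel gap then satisfies

$$g_\varphi(x,y):=\overline\varphi(x)+\varphi(y)-\langle x,y\rangle\ge\tfrac\beta2|y-T_\varphi(x)|^2 .\tag{2}$$

By duality, $\mathcal L(\varphi)-\min\mathcal L=\int g_\varphi(x,T^*x)\,dp$, where $T^*$ is the OT map for the quadratic cost.

**The standard solver.** Throughout, $\mathcal F$ is a class of continuous $\beta$-strongly convex potentials and $\mathcal T$ is a class of continuous maps $\mathcal X\to\mathcal Y$. Both are compact in the uniform norm. Put

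$$\widehat{\mathcal L}(\varphi,T)=\int[\langle x,Tx\rangle-\varphi(Tx)]\,d\widehat p+\widehat q\varphi .$$

The standard solver returns a solution $(\widehat\varphi^R,\widehat T^R)$ of $\min_{\mathcal F}\max_{\mathcal T}\widehat{\mathcal L}$. The approximation errors in (1) are

$$\mathcal E_{Out}=\min_{\varphi\in\mathcal F}\int g_\varphi(x,T^*x)\,dp,\qquad \mathcal E_{In}=\max_{\varphi\in\mathcal F}\min_{T\in\mathcal T}\int g_\varphi(x,Tx)\,dp .$$

**Tame classes.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals (van den Dries, 1998). A function is definable if its graph is.

We call $\mathcal F=\{\varphi_\theta\}$ and $\mathcal T=\{T_\omega\}$ *tame* if $\mathcal X$, $\mathcal Y$ and the maps $(\theta,y)\mapsto\varphi_\theta(y)$, $(\omega,x)\mapsto T_\omega(x)$ are definable in one such structure. The exponential function generates an o-minimal structure (Wilkie, 1996). Hence, on boxes or balls, every fixed architecture with ReLU, CELU, softplus or sigmoid activations is tame. This covers the classes of Tarasov et al.: input convex neural networks (ICNNs) plus $\frac\beta2|y|^2$, and ReLU networks projected onto $\mathcal Y$.

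**Object of study.** We study $\|\widehat T-T^*\|_{L^1(p)}$ uniformly in $(p,q)$. A pair is *realizable* if $q=T_{\varphi\#}p$ for some $\varphi\in\mathcal F$. In this case $T^*=T_\varphi$ and $\mathcal E_{Out}=0$. For $r\in\{1,2\}$, the minimax risk over all estimators is

$$\mathfrak M_r(\mathcal F)=\inf_{\widehat T}\ \sup_{(p,q)\text{ realizable}}\mathbb E\|\widehat T-T^*\|^r_{L^r(p)} .$$

## 3 Related Works

**Rates for semi-dual OT.** Hütter & Rigollet (2021) found the minimax rates for smooth maps and regular sources. Divol et al. (2025, §4.3) obtain squared $L^2$ error $n^{-1}$, up to logarithms, for smooth parametric classes under a Poincaré inequality. For arbitrary sources, the bounds we know for finite or parametric classes give squared error $n^{-1/2}$ (Vacher & Vialard, 2022; Tarasov et al., 2026), hence $L^1$ error $n^{-1/4}$. Balakrishnan & Manole (2025) remove density bounds in the nonparametric regime, where the squared error is $n^{-2/D}$. For discontinuous semi-discrete maps, the optimal squared error is $n^{-1/2}$ (Pooladian et al., 2023).

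**Stability of OT maps.** Stability with respect to Wasserstein distances holds for regular sources (Delalande & Mérigot, 2023) and can fail for others (Letrouit, 2025). The closest result to Corollary 4.3 is due to Bansil & Kitagawa (2022, Theorem 1.3). For targets on a fixed finite set, they prove Lipschitz stability in total variation for every absolutely continuous source, by bounding the flow across cuts of an acyclic graph. Our level sets are a continuous counterpart of their cuts.

**Tools from other fields.** Lemma A.3 is the argument of Kurdyka (1998) for the length of gradient trajectories; see also Bolte et al. (2010) and, for families, D'Acunto & Kurdyka (2021). It underlies convergence proofs for descent methods (Attouch et al., 2013; Josz, 2023). Our smooth upper bound uses the quantitative Sard argument of Yomdin (1983). The lower bounds adapt the example of Whitney (1935) and Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban & Overton, 2012). Comparing two candidates on level sets of their difference follows Yatracos (1985). To our knowledge, these geometric tools have not been applied to OT map estimation.

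## 4 Theoretical Results

We define the solver and decompose its error (§4.1), control the terms for neural networks (§4.2), and deduce the main bound (§4.3). Lower bounds follow in §4.4. All proofs are in Appendix A.

### 4.1 Error decomposition

For two potentials and a level $t\in\mathbb R$, define the *flux*

$$J_{\varphi,\varphi'}(t)=p\{\overline\varphi-\overline{\varphi'}>t\}-q\{\varphi'-\varphi>t\},$$

and let $\widehat J$ be its empirical version. The layer-cake formula gives $\mathcal L(\varphi)-\mathcal L(\varphi')=\int J_{\varphi,\varphi'}\,dt$. So, with exact inner maximization, the standard solver minimizes $\max_{\varphi'}\int\widehat J_{\varphi,\varphi'}\,dt$.

This integral collects noise of size $n^{-1/2}$ from every level, including levels that carry no signal. We discard small fluxes instead. For a fixed $a>0$, the **thresholded solver** is

$$(\widehat\varphi,\widehat\lambda)\in\operatorname*{arg\,min}_{\varphi\in\mathcal F,\ \lambda\ge0}\Big\{\max_{\varphi'\in\mathcal F}\int\big(\widehat J_{\varphi,\varphi'}(t)-\lambda\big)_+dt+a\lambda^2\Big\},\qquad \widehat T\in\operatorname*{arg\,max}_{T\in\mathcal T}\widehat{\mathcal L}(\widehat\varphi,T).\tag{3}$$

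Optimizers exist by compactness, and we fix measurable selections. Given the potentials and conjugates at the samples, the integral is computed by sorting $N+M$ numbers.

**Estimation term.** Let $\kappa=\sup_{\varphi,\varphi',t}|\widehat J_{\varphi,\varphi'}(t)-J_{\varphi,\varphi'}(t)|$. Let $V\ge1$ bound the VC dimensions of the two families of sets in the definition of $J$. The standard VC and bounded-differences inequalities (Devroye & Lugosi, 2001) give

$$\mathbb E\kappa^2\le CV\big(\tfrac1N+\tfrac1M\big),\qquad C\text{ absolute}.\tag{4}$$

**Geometric term.** Fix a closed cube $U$ containing all points within $\frac\beta2\operatorname{diam}\mathcal Y$ of $\mathcal X$. For $\psi\in C^1(\mathbb R^D)$, consider the smallest slope on each level,

$$m_\psi(t)=\min\{|\nabla\psi(z)|:z\in U,\ \psi(z)=t\},$$

with $\min\emptyset=\infty$. Set

$$\Lambda=\frac1\beta\sup_{\varphi,\varphi'\in\mathcal F}\int\frac{dt}{m_{\overline\varphi-\overline{\varphi'}}(t)} .$$

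The integral bounds the length of any gradient trajectory of $\overline\varphi-\overline{\varphi'}$ in $U$. It does not involve $p$ or $q$.

**Theorem 4.1** (Error decomposition). *If $\Lambda<\infty$, then for all $p,q$ and every sample,*

$$\|T_{\widehat\varphi}-T^*\|_{L^1(p)}\le\Big(\frac9{\sqrt\beta}+\frac{8\Lambda}{\sqrt a}\Big)\sqrt{\mathcal E_{Out}}+\Big(16\Lambda+4\sqrt{a/\beta}\Big)\kappa .$$

*For realizable pairs and any $\Lambda\le\infty$, one also has $\|T_{\widehat\varphi}-T^*\|^2_{L^2(p)}\le\frac4\beta(2S\kappa+a\kappa^2)$, where $S=\operatorname{diam}\mathcal X\operatorname{diam}\mathcal Y+\frac\beta4(\operatorname{diam}\mathcal Y)^2$.*

### 4.2 Bounds on the geometric and estimation terms

**Theorem 4.2** (Tame classes). *If $\mathcal F$ is tame, then $\Lambda<\infty$ and $V<\infty$. For one-hidden-layer ReLU ICNNs with $k$ neurons plus $\frac\beta2|y|^2$ on a box $\mathcal Y$, one has $\Lambda\le C_Dk^{2D}\operatorname{diam}(U)/\beta$, whatever the size of the weights.*

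**Corollary 4.3** (Source-free stability). *If $\mathcal F$ is tame, then for all $\varphi,\varphi'\in\mathcal F$ and every $p$,*

$$\|T_\varphi-T_{\varphi'}\|_{L^1(p)}\le8\Lambda\,\mathrm{TV}(T_{\varphi\#}p,\,T_{\varphi'\#}p).$$

### 4.3 Bound on the generalization error

**Theorem 4.4** (Parametric rate for every source). *Let $\mathcal F,\mathcal T$ be tame and $a>0$. There are constants $C_1,C_2$, independent of $p,q,N,M$, such that*

$$\mathbb E\|T_{\widehat\varphi}-T^*\|^2_{L^1(p)}\le C_1\mathcal E_{Out}+C_2\Big(\frac1N+\frac1M\Big),$$

$$\mathbb E\|\widehat T-T^*\|^2_{L^1(p)}\le C_1(\mathcal E_{Out}+\mathcal E_{In})+C_2\Big(\frac{\log N}N+\frac1M\Big).$$

*If $a\ge\beta\Lambda^2$, one can take $C_1$ to be an absolute constant divided by $\beta$.*

The approximation terms are those of (1), and the true potential need not be tame or strongly convex. In the realizable case, Markov's inequality shows that the expected fraction of points that $T_{\widehat\varphi}$ misplaces by more than $u/\sqrt n$ is $O(1/u)$.

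### 4.4 Lower bounds

In the examples below, $\mathcal X=[-2,2]^D$ and $\mathcal Y=[-3,3]^D$. All the hard sources and targets are absolutely continuous.

**Theorem 4.5** (Neural classes). *For every $D\ge1$ there is a one-parameter tame class $\mathcal F$, consisting of one-hidden-layer CELU ICNNs with at most $6D$ neurons plus $\frac12|y|^2$, such that for all $n\ge n_0(D)$:*

*(a) $\mathfrak M_1(\mathcal F)\ge c\,2^Dn^{-1/2}$, with $c>0$ absolute;*

*(b) $\mathfrak M_2(\mathcal F)\ge c_D\,n^{-1/2}$;*

*(c) for $\mathcal T=\{T_\varphi:\varphi\in\mathcal F\}$, the standard solver has $\mathbb E\|\widehat T^R-T^*\|_{L^1(p)}\ge c_D\,n^{-1/4}$ on some realizable pair.*

By (a), the rate of $T_{\widehat\varphi}$ is optimal, and its constant must in general grow exponentially with $D$. By (b), Theorem 4.4 is false with $L^2$ in place of $L^1$, and the rate in (1) is optimal; Tarasov et al. left lower bounds open. In (c), both classes are tame and both approximation errors vanish, so (3) attains the parametric rate on the same instances.

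One might suspect that Theorem 4.4 holds for any small class of smooth potentials. The next result rules this out. For an integer $s\ge2$, call $\mathcal F$ *$(s,B)$-smooth* if each $\overline\varphi$ coincides on $\mathcal X$ with a $C^s$ function on $\mathbb R^D$ whose derivatives of orders $2,\dots,s$ have operator norm at most $B$.

**Theorem 4.6** (Smooth classes). *Let $D,s\ge2$ and $\alpha=\max\{\frac12,\frac{s-1}{s+D-2}\}$.*

*(a) If $\mathcal F$ is $(s,B)$-smooth, then for every $p$ and all $\varphi,\varphi'\in\mathcal F$,*

$$\|T_\varphi-T_{\varphi'}\|_{L^1(p)}\le C\,\mathrm{TV}(T_{\varphi\#}p,T_{\varphi'\#}p)^\alpha .$$

*On realizable pairs, $\mathbb E\|T_{\widehat\varphi}-T^*\|_{L^1(p)}\le C(V/n)^{\alpha/2}$. Here $C$ depends only on $s,B,\beta,a,\mathcal X,\mathcal Y$.*

*(b) There is an $(s,2)$-smooth class of two $\frac12$-strongly convex potentials such that $\mathfrak M_1(\mathcal F)\ge c\,n^{-\alpha/2}(\log n)^{-3s}$ for all large $n$.*

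Finite classes have $V<\infty$, so the exponents match. When $s\le D$, choosing between two known $C^s$ potentials can already cost $n^{-1/4}$, up to logarithms.

## 5 Illustration

The hard source in Theorem 4.5(c) depends on $n$. The following example shows the same mechanism for one fixed pair of distributions with bounded densities.

Take $\mathcal X=\mathcal Y=[-3,3]$ and $N=M=n$. Let $p$ be uniform on $[-2,-1]\cup[2,3]$ and $q$ uniform on $[-2,-1]\cup[1,2]$. For an integer $k\ge2$, consider the tame class

$$\varphi_\theta(y)=\tfrac12y^2+(y-\theta)_++\theta^ky,\qquad 0\le\theta\le\tfrac12 .$$

On the support of $p$ we have $T_{\varphi_\theta}=T^*-\theta^k$. A direct computation gives

$$\max_T\widehat{\mathcal L}(\varphi_\theta,T)=\text{const}+\tfrac12\theta^{2k}+\xi_1\theta^k+\xi_2\theta,$$

where $\xi_1=\int y\,d\widehat q-\int T^*d\widehat p$ and $\xi_2=\widehat p\{x>0\}-\widehat q\{y>0\}$.

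The vector $\sqrt n(\xi_1,\xi_2)$ has a nondegenerate Gaussian limit. So, with probability bounded away from zero, $\xi_1\le0$ and $\xi_2\le-n^{-1/2}$. The objective then decreases as long as $k\theta^{2k-1}<n^{-1/2}$. Thus the standard solver, with exact inner maximization, misplaces *every* point by at least $c_kn^{-k/(4k-2)}$. This is $n^{-1/3}$ for $k=2$, and the exponent tends to $1/4$ as $k$ grows.

The solver distorts the map in order to profit from an accidental imbalance between the cluster sizes. In (3), that imbalance is a flux of order $n^{-1/2}$, which the threshold can absorb. The error of $T_{\widehat\varphi}$ is $O(n^{-1/2})$ by Theorem 4.4.

## 6 Discussion

Without assumptions on the source, no method can improve the squared $L^2$ rate $n^{-1/2}$. For neural potentials, this rate is forced only by a vanishing fraction of the points, and the rest can be transported with parametric accuracy. For general smooth potentials this is impossible, because their gradient trajectories can be arbitrarily long.

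*Limitations.* We treat the quadratic cost and strongly convex classes. The constant $\Lambda$ is not explicit for general architectures, so the gain may appear only at large sample sizes. The solver (3) uses exact conjugates at the source samples, and our results concern its global optimizers rather than a training algorithm. A logarithmic gap remains in Theorem 4.6.

## A Proofs

The upper bounds are proved in §§A.1–A.3 and the lower bounds in §§A.4–A.5.

### A.1 Proof of Theorem 4.1

Fix $\varphi,\varphi_0\in\mathcal F$ and put

$$\psi=\overline\varphi-\overline{\varphi_0},\qquad\Delta=\varphi_0-\varphi,\qquad v=|\nabla\psi|=|T_\varphi-T_{\varphi_0}| .$$

By the definition of the gap,

$$\psi(x)-\Delta(y)=g_\varphi(x,y)-g_{\varphi_0}(x,y).\tag{5}$$

Attach to each $x\in\mathcal X$ the interval $I(x)=[\psi(x)-\frac\beta4v(x)^2,\ \psi(x))$. For $\mu\ge0$, let

$$H(t)=p\{x:t\in I(x)\},\qquad G(\mu)=\int(H-\mu)_+\,dt .$$

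**Lemma A.1.** $G(\mu)\le\int(J_{\varphi,\varphi_0}-\mu)_+\,dt+2\int g_{\varphi_0}(x,T^*x)\,dp$.

*Proof.* Let $X\sim p$, $Y=T^*X$, $g=g_\varphi(X,Y)$ and $g_0=g_{\varphi_0}(X,Y)$. By (2), $v(X)^2\le\frac4\beta(g+g_0)$. With (5), this gives $\psi(X)-\frac\beta4v(X)^2\ge\Delta(Y)-2g_0$. Therefore

$$H(t)\le\mathbb P\{\psi(X)>t\}-\mathbb P\{\Delta(Y)-2g_0>t\}=J_{\varphi,\varphi_0}(t)+\mathbb P\{\Delta(Y)-2g_0\le t<\Delta(Y)\}.$$

The last term is nonnegative and has integral $2\mathbb Eg_0$. ∎

**Lemma A.2.** For every $\delta>0$,

$$pv\le\frac\delta2+\frac{8\mu}\beta\int\frac{dt}{\max\{m_\psi(t),\delta\}}+\frac{8G(\mu)}{\beta\delta}.\tag{6}$$

Consequently, if $\Lambda<\infty$,

$$pv\le8\Lambda\mu+4\sqrt{G(\mu)/\beta}.\tag{7}$$

*Proof.* For (6) we use only that $\nabla\psi$ is $\frac2\beta$-Lipschitz on $\mathbb R^D$ and that $v\le\operatorname{diam}\mathcal Y$ on $\mathcal X$. For $x\in\mathcal X$ and $0\le u\le\frac12$, the point $z_u=x-u\beta\nabla\psi(x)$ lies in $U$ and satisfies

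$$\psi(z_u)\le\psi(x)-\beta(u-u^2)v(x)^2,\qquad|\nabla\psi(z_u)|\le2v(x).$$

So $\psi(z_u)$ takes every value in $I(x)$, and $m_\psi\le2v(x)$ on $I(x)$.

Put $w=1/\max\{m_\psi,\delta\}$. If $2v(x)\ge\delta$, then $\int_{I(x)}w\ge\beta v(x)/8$. Hence $v(x)\le\frac\delta2+\frac8\beta\int_{I(x)}w$ for all $x\in\mathcal X$. Integrate against $p$ and use

$$\int wH\,dt\le\mu\int w\,dt+G(\mu)/\delta$$

to get (6). For (7), use $\int w\le\beta\Lambda$ and minimize over $\delta$. ∎

*Proof of Theorem 4.1.* Let $\varphi_0$ attain $\varepsilon=\mathcal E_{Out}$, and let $X\sim p$, $Y=T^*X$. For any $\varphi'\in\mathcal F$,

$$\widehat J_{\varphi_0,\varphi'}(t)-\kappa\le J_{\varphi_0,\varphi'}(t)\le\mathbb P\{(\varphi'-\varphi_0)(Y)\le t<(\overline{\varphi_0}-\overline{\varphi'})(X)\}.$$

By (5), the right side has integral $\mathbb E(g_{\varphi_0}(X,Y)-g_{\varphi'}(X,Y))_+\le\varepsilon$. Comparing $(\widehat\varphi,\widehat\lambda)$ with $(\varphi_0,\kappa)$ in (3) gives

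$$\int(\widehat J_{\widehat\varphi,\varphi_0}-\widehat\lambda)_+\,dt+a\widehat\lambda^2\le\varepsilon+a\kappa^2 .$$

Take $\varphi=\widehat\varphi$ and $\mu=\widehat\lambda+\kappa$, so that $J-\mu\le\widehat J-\widehat\lambda$. The last display and Lemma A.1 yield

$$\mu\le2\kappa+\sqrt{\varepsilon/a},\qquad G(\mu)\le3\varepsilon+a\kappa^2.\tag{8}$$

By (2), $\|T_{\varphi_0}-T^*\|_{L^1(p)}\le\sqrt{2\varepsilon/\beta}$. The first claim follows from (7), (8) and $\sqrt2+4\sqrt3<9$.

For the second claim, $H$ is supported in an interval of length $S$. Thus $\frac\beta4\,pv^2=\int H\le S\mu+G(\mu)$. Apply (8) with $\varepsilon=0$. ∎

### A.2 Proofs of Theorem 4.2, Corollary 4.3 and Theorem 4.4

We use four standard facts about o-minimal structures (van den Dries, 1998; the last is due to Laskowski, 1992).

- *Choice.* A definable family of nonempty sets has a definable selection.
- *Monotonicity.* After finitely many points are removed, a definable function of one variable is $C^1$, and constant or strictly monotone, on each remaining interval.
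- *Uniform finiteness.* The members of a definable family have boundedly many connected components.
- *VC property.* A definable family of sets has finite VC dimension.

**Lemma A.3** (after Kurdyka). For a definable family $(\psi_\xi)$ of $C^1$ functions on $\mathbb R^D$ and any closed cube $U$, one has $\sup_\xi\int dt/m_{\psi_\xi}(t)<\infty$. The parameter set need not be bounded.

*Proof.* For $t\in\psi_\xi(U)$, choose $z_\xi(t)\in U$, definably in $(\xi,t)$, such that $\psi_\xi(z_\xi(t))=t$ and $|\nabla\psi_\xi(z_\xi(t))|=m_{\psi_\xi}(t)$.

Call $t$ regular if, near $t$, each coordinate of $z_\xi$ is $C^1$ and either constant or strictly monotone. The irregular points form a definable family of finite sets. So the regular points form at most $k$ intervals, with $k$ independent of $\xi$, and each coordinate is monotone on each interval.

Differentiating $\psi_\xi(z_\xi(t))=t$ at a regular point gives $1\le m_{\psi_\xi}(t)|z_\xi'(t)|$. Hence

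$$\int\frac{dt}{m_{\psi_\xi}(t)}\le\int|z_\xi'(t)|\,dt\le kD\operatorname{diam}U.\qquad∎$$

Apply the lemma to all polynomials $P$ of degree less than $s$ on the unit cube, and rescale. With $m_P$ computed on any cube $Q$, we get

$$\int\frac{dt}{m_P(t)}\le C_{s,D}\operatorname{diam}Q.\tag{9}$$

*Proof of Theorem 4.2.* The function $(\theta,x)\mapsto\overline{\varphi_\theta}(x)$ is definable, being a maximum of a definable function over a definable set. Lemma A.3 with $\xi=(\theta,\theta')$ gives $\Lambda<\infty$. The VC property gives $V<\infty$.

In the ReLU case, the $k$ neuron hyperplanes and the facets of $\mathcal Y$ cut $\mathcal Y$ into at most $C_Dk^D$ relatively open faces. On each face, $\varphi$ is a strongly convex quadratic. If $T_\varphi(x)$ lies in a face, it solves the corresponding quadratic problem on the affine hull of that face. So $\overline\varphi$ and its gradient agree at $x$ with a quadratic polynomial determined by the face. It follows that $1/m_{\overline\varphi-\overline{\varphi'}}\le\sum_P1/m_P$, with at most $C_D^2k^{2D}$ quadratics $P$. Apply (9). ∎

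*Proof of Corollary 4.3.* Take $\varphi_0=\varphi'$, $q=T_{\varphi_0\#}p$ and $\mu=\mathrm{TV}(T_{\varphi\#}p,q)$. By (5), $\psi(x)\le\Delta(T_\varphi x)$. Hence

$$J_{\varphi,\varphi_0}(t)\le T_{\varphi\#}p\{\Delta>t\}-q\{\Delta>t\}\le\mu .$$

Lemma A.1 gives $G(\mu)=0$, and (7) applies. ∎

*Proof of Theorem 4.4.* The first bound follows from Theorems 4.1 and 4.2 and from (4).

For the second, consider the functions $f_{\varphi,T}(x)=g_\varphi(x,Tx)$. They are nonnegative and uniformly bounded, and they have finite pseudo-dimension by the VC property. For such a class, the relative deviation bound of Haussler (1992) gives the following. With probability at least $1-1/N$, all its members satisfy

$$|pf-\widehat pf|\le\tfrac13(pf+\widehat pf+\nu),\qquad\nu=C\log N/N,$$

where $C$ depends only on the uniform bound and the pseudo-dimension.

The map $\widehat T$ minimizes $\widehat pf_{\widehat\varphi,T}$ over $\mathcal T$. So on this event $pf_{\widehat\varphi,\widehat T}\le4\mathcal E_{In}+\frac32\nu$. Using (2), and boundedness on the complementary event,

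$$\mathbb E\|\widehat T-T_{\widehat\varphi}\|_{L^2(p)}^2\le\frac8\beta\mathcal E_{In}+C'\frac{\log N}N .$$

The triangle inequality finishes the proof. The statement on $C_1$ follows from this display and the constants in Theorem 4.1. ∎

### A.3 Proof of Theorem 4.6(a)

Decrease $\beta$ so that $\beta\le1/B$; this does not change (3). Replace $\psi$ outside $\mathcal X$ by the difference of the two smooth extensions. Lemma A.1 and (6) remain valid.

Put $\sigma=\min\{1,\frac{D-1}{s-1}\}$, so that $\alpha=1/(1+\sigma)$. We claim Yomdin's estimate

$$\operatorname{Leb}\{t:m_\psi(t)\le\delta\}\le C\delta^{1-\sigma}\qquad(\delta>0).\tag{10}$$

The interval $\psi(U)$ has bounded length, which settles the cases $\sigma=1$ and $\delta\ge1$.

Otherwise, let $\ell=\delta^{1/(s-1)}$ and split $U$ into $O(\ell^{-D})$ cubes of side at most $\ell$. On each cube $Q$, a Taylor polynomial $P$ of degree less than $s$ satisfies $|\psi-P|\le C\ell^s$ and $|\nabla\psi-\nabla P|\le C\delta$. By (9), the set $P(\{z\in Q:|\nabla P(z)|\le(C+1)\delta\})$ has measure $O(\delta\ell)=O(\ell^s)$. It has boundedly many components, so its $C\ell^s$-neighbourhood also has measure $O(\ell^s)$. These neighbourhoods cover $\{m_\psi\le\delta\}$. Their total measure is $O(\ell^{s-D})=O(\delta^{1-\sigma})$, which proves (10).

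Since $\sigma>0$, summing (10) over the scales $2^j\delta$ gives $\int dt/\max\{m_\psi,\delta\}\le C\delta^{-\sigma}$. Then (6) becomes

$$pv\le C\big(\delta+\mu\delta^{-\sigma}+G(\mu)/\delta\big),\qquad\text{so}\qquad pv\le C\big(\mu^\alpha+\sqrt{G(\mu)}\big).$$

For stability, take $\mu=\mathrm{TV}$, for which $G(\mu)=0$ as in the proof of Corollary 4.3. For estimation, (8) with $\varepsilon=0$ and $\kappa\le2$ gives $pv\le C\kappa^\alpha$. Conclude with (4) and Jensen's inequality. ∎

### A.4 Proof of Theorem 4.5

Let $\varphi_0,\varphi_1\in\mathcal F$, and suppose that $T_i=T_{\varphi_i}$ are local diffeomorphisms on the interior of $\mathcal X$. A *chain* is a sequence of interior points with $T_1(x_k)=T_0(x_{k+1})$.

**Lemma A.4.** If $x_0,\dots,x_{4K}$ is a chain and $K\ge3\sqrt n$, then for $r\in\{1,2\}$,

$$\mathfrak M_r(\mathcal F)\ge\frac1{128K}\sum_{k=K}^{3K-1}|T_1(x_k)-T_0(x_k)|^r .$$

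*Proof.* Denote the sum by $\Sigma$. Let $\pi_0$ be uniform on a small ball around $x_0$. Define $\pi_{k+1}=(T_0^{-1}\circ T_1)_\#\pi_k$, using the local inverse with values near $x_{k+1}$. With $b_k=\frac1{2K}\sin^2\frac{\pi k}{4K}$, put

$$p=\sum_{k=0}^{4K-1}b_k\pi_k,\qquad p'=\sum_{k=0}^{4K-1}b_{k+1}\pi_k .$$

These are absolutely continuous probability measures. Since $b_0=b_{4K}=0$, we have $T_{1\#}p'=T_{0\#}p$. Data processing for the Hellinger distance gives

$$\int(\sqrt p-\sqrt{p'})^2\le\sum_k(\sqrt{b_{k+1}}-\sqrt{b_k})^2\le\frac{\pi^2}{8K^2}.$$

If $n=N$, compare the source–map pairs $(p,T_0)$ and $(p',T_1)$, which have the same target. If $n=M$, compare $(p,T_0)$ and $(p,T_1)$, whose targets are $T_{1\#}p'$ and $T_{1\#}p$. In both cases the laws of the data are within total variation $\pi\sqrt n/(\sqrt8K)<\frac12$.

Both $p$ and $p'$ dominate $\bar\pi=\frac1{4K}\sum_{k=K}^{3K-1}\pi_k$. For a small enough initial ball, $\|T_1-T_0\|^r_{L^r(\bar\pi)}\ge\Sigma/(8K)$. By Le Cam's two-point argument, under one of the hypotheses any estimator has error at least $\frac12\|T_1-T_0\|_{L^r(\bar\pi)}$ with probability at least $\frac14$. ∎

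*Step 1: the class.* For $u\in\mathbb R^D$, let

$$f(u)=\varepsilon(u_1^4-u_1^2)+\sum_{i=1}^{D-1}\zeta_i^2,\qquad\zeta_i=u_{i+1}-2u_i^2+1 .$$

The equations $\partial_Df=\dots=\partial_2f=0$ successively force all $\zeta_i=0$. So $f$ has three critical points: one with $u_1=0$ and $f=0$, and two with $|u_1|=2^{-1/2}$ and $f=-\varepsilon/4$.

On $\{f\le0\}$ we have $|u_1|\le1$ and $\sum\zeta_i^2\le\varepsilon/4$. Write $\vartheta=\arccos u_1$, and fix $\varepsilon=\varepsilon(D)$ so small that on this set

$$|u_i-\cos(2^{i-1}\vartheta)|\le\tfrac14\quad\text{for all }i.\tag{11}$$

Substitute $u_i=e^{y_i}-2$ and let $F(y)=f(u(y))$. The set $E=\{F\le0\}$ is compact and lies in $[-1.2,1.2]^D$.

Up to a constant, $F$ is a linear combination of at most $6D$ exponentials: $e^{ky_i}$ for $1\le k\le4$, and $e^{y_{i+1}+ky_i}$ for $k=1,2$. Since $\mathrm{CELU}(t)=e^t-1$ for $t\le0$, each of them equals $e^{12}(1+\mathrm{CELU}(\langle w,y\rangle-12))$ on $\mathcal Y$, for the appropriate $w$. Separating the signs gives $F=f_1-f_0+\text{const}$ on $\mathcal Y$, where $f_0,f_1$ are nonnegative combinations of these neurons. Define

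$$\varphi_\theta=\tfrac12|y|^2+\eta\big((1-\theta)f_0+\theta f_1\big),\qquad0\le\theta\le1 .$$

On $\mathcal X$ we have $|T_{\varphi_\theta}(x)-x|\le C_D\eta$. So for small $\eta=\eta(D)$, each $T_{\varphi_\theta}$ takes interior values there and is the smooth inverse of $\nabla\varphi_\theta$. We also arrange that $\nabla^2\varphi_\theta\preceq2I$ and $\nabla\varphi_0(E)\subset\operatorname{int}\mathcal X$.

*Step 2: a long chain.* Let $A(y)=T_1(\nabla\varphi_0(y))$ for $y\in E$. Take $\eta$ small enough for the requirement at the end of this step. With $x=\nabla\varphi_0(y)$, (2) and (5) give

$$\eta\big(F(y)-F(Ay)\big)=g_{\varphi_1}(x,y)+g_{\varphi_0}(x,Ay)\ge|Ay-y|^2 .$$

Thus $A$ maps $E$ continuously into itself. Its fixed points are the critical points of $F$. Along any orbit the steps tend to zero, so all limit points are fixed. In particular, $|u_1|\to2^{-1/2}$ along any orbit that enters $\{F<0\}$.

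Choose starting points in $\{F<0\}$ that converge to the fixed point with $u_1=0$. Shift each orbit so that time $0$ is its first time with $|u_1|\ge0.1$. The shifts tend to infinity. A diagonal subsequence therefore gives an orbit $(y_k)_{k\in\mathbb Z}$ in $E$ with $|u_1(y_{-1})|\le0.1\le|u_1(y_0)|$. The point $y_{-1}$ is not fixed, so $F(y_0)<0$. Hence $|u_1(y_{k_1})|\ge0.7$ for some $k_1\ge0$.

Between times $-1$ and $k_1$, both $u_1$ and $\vartheta$ change by at least $0.6$. Since $|Ay-y|\le C_D\eta$, we may require that $2^{D-1}\vartheta$ change by at most $\frac12$ per step. By (11), $u_D$ then alternates between values $\ge\frac12$ and $\le-\frac12$ at least $0.6\cdot2^{D-1}/\pi-2$ times. Each $u_i$ is $4$-Lipschitz on $E$. Using $u_1$ for small $D$ and $u_D$ for large $D$, we obtain

$$\sum_{k=-1}^{k_1-1}|y_{k+1}-y_k|\ge c\,2^D .$$

The points $x_k=\nabla\varphi_0(y_k)$ form a two-sided chain, with $T_0(x_k)=y_k$ and $T_1(x_k)=y_{k+1}$. Take $K=\lceil3\sqrt n\rceil$. For large $n$, reindex the chain so that the stretch above lies in $[K,3K-1]$. Lemma A.4 gives (a) and (b).

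*Step 3: the standard solver.* Put $\Delta=\varphi_0-\varphi_1=-\eta F+\text{const}$ and $v=|T_1-T_0|$. Let $x^{(1)},x^{(2)}$ be the images under $\nabla\varphi_0$ of two critical points with different values of $F$. The function $v$ vanishes at both, but not identically. So for large $n$ there is an interior point $x^{(3)}$ with $v(x^{(3)})=n^{-1/4}$.

Let $p$ be the equal mixture of the uniform laws on balls around these three points, and let $q=T_{0\#}p$. Take the balls so small that:

- $v\le2n^{-1/4}$ on all three, and $v\ge\frac12n^{-1/4}$ on the third;
- for $i=0,1$, the values of $\Delta\circ T_i$ on the first two balls differ by at least $\eta\varepsilon/8$.

Consider $Z=\widehat p(\Delta\circ T_1)-\widehat q\Delta$. By (5) and $\nabla^2\varphi_i\preceq2I$,

$$\mathbb EZ=\int\big[g_{\varphi_1}(x,T_0x)+g_{\varphi_0}(x,T_1x)\big]dp\le2\,pv^2\le8n^{-1/2}.$$

Also $\operatorname{Var}Z\ge c_D/n$, and $Z$ is a sum of independent terms bounded by $C_D/n$. The Berry–Esseen theorem gives $\mathbb P\{Z<0\}\ge c_D'$ for large $n$. On this event, for every $\theta<1$,

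$$\max_{\mathcal T}\widehat{\mathcal L}(\varphi_\theta,\cdot)\ge\widehat{\mathcal L}(\varphi_\theta,T_1)=\widehat{\mathcal L}(\varphi_1,T_1)-(1-\theta)Z>\max_{\mathcal T}\widehat{\mathcal L}(\varphi_1,\cdot).$$

So $\widehat\varphi^R=\varphi_1$, and $\widehat T^R$ agrees with $T_1$ on the source sample. For $\theta<1$, the equality $T_{\varphi_\theta}(x)=T_1(x)$ forces $\nabla F(T_1x)=0$, which holds for at most three points $x$. Hence $\widehat T^R=T_1$ almost surely on this event. Its error is at least $\frac12n^{-1/4}$ on a third of the mass, which proves (c). ∎

### A.5 Proof of Theorem 4.6(b)

Let $d=\min\{s,D\}$, so that $\alpha=\frac{s-1}{s+d-2}$. All constants depend only on $s$ and $D$. We build a long lattice path, and then a smooth function whose gradient steps follow it.

**Lemma A.5.** For every $j\ge1$ there is a nearest-neighbour path $z_0,\dots,z_L$ in $\mathbb Z^D\cap[0,R]^D$, with $R=Cj3^{j/d}$ and $D3^j\le L\le(D+4)3^j$, such that

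$$|k-k'|\le3(D+4)\,|z_k-z_{k'}|^s\quad\text{for all }k,k'.\tag{12}$$

*Proof.* At each stage the path lies in a box and joins its lowest corner to the opposite one. At stage $0$, take a monotone path of $D$ edges in $[0,1]^D$. It satisfies (12).

To pass from stage $j$ to $j+1$, let $i=1+(j\bmod D)$ and $h=\lceil3^{j/s}\rceil$. Place three copies of the box along the direction $e_i$, with gaps $h$. Reflect the middle path in all coordinates other than $i$. Join consecutive paths by straight connectors of length $h$.

The length changes by $L\mapsto3L+2h$, which gives the stated bounds because $s\ge2$. Each side changes by $\ell\mapsto3\ell+2h$ once every $D$ stages. So at stage $j\ge1$ the sides are at most $C\sum_{l\le j}3^{(j-l)/D+l/s}\le C'j3^{j/d}$.

It remains to check (12) for two points $z,z'$ of the new path. If a whole connector lies between them, then $|z-z'|\ge h$, while their indices differ by at most $(D+4)3^{j+1}\le3(D+4)h^s$. If they lie on one connector, the claim is immediate.

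Otherwise they lie in one copy together with its adjacent connectors. Move each point that is on a connector to the adjacent endpoint of the copy. Let $\tilde z,\tilde z'$ be the resulting points and $l$ the total distance moved, which is an integer. The connectors leave the box through opposite faces, so $|z-z'|^2\ge|\tilde z-\tilde z'|^2+l^2$. As $s\ge2$, this gives $|z-z'|^s\ge|\tilde z-\tilde z'|^s+l$. The index difference exceeds that of $\tilde z,\tilde z'$ by $l$, so (12) follows by induction. ∎

**Lemma A.6.** Let $L,R$ be as in Lemma A.5, with $C\ge1$, and let $0<\eta\le\frac1{10}$. There are points $w_k\in[0,R]^D$, $0\le k\le\lfloor(L-2)/\eta\rfloor$, and a function $\Psi$ supported in $(-2,2)^D$ with $\|\Psi\|_{C^s}\le C'$, such that consecutive points satisfy

$$|w_{k+1}-w_k|\ge\eta/\sqrt2,\qquad\nabla\Psi(w_k/R)=R^{1-s}(w_{k+1}-w_k)/\eta .$$

*Proof. Step 1: a time function.* Let $\gamma_0$ be the unit-speed polygon through the $z_i$. It is self-avoiding by (12). Let $\gamma$ be its convolution with a fixed smooth even probability density supported in $[-\frac1{20},\frac1{20}]$.

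At an interior vertex $z_i$, with incoming and outgoing directions $u,u'$, set

$$\tau_i(x)=i+\frac{\langle x-z_i,u+u'\rangle}{1+\langle u,u'\rangle}.$$

This affine function is $\sqrt2$-Lipschitz, and $\tau_i(\gamma_0(t))=t$ for $|t-i|\le1$. Hence $\tau_i(\gamma(t))=t$ for $|t-i|\le0.95$. In particular, the points $w_k=\gamma(1+k\eta)$ satisfy $|w_{k+1}-w_k|\ge\eta/\sqrt2$.

Fix a smooth $\chi\ge0$ that equals $1$ on the ball of radius $0.7$ and is supported in the ball of radius $0.75$. On the $\frac1{10}$-neighbourhood $\mathcal N$ of $\gamma([1,L-1])$, define

$$\tau(x)=\frac{\sum_i\chi(x-z_i)\tau_i(x)}{\sum_i\chi(x-z_i)} .$$

Suppose $|x-\gamma(t)|<\frac1{10}$. The denominator is at least $1$. Any contributing vertex is within $0.9$ of $\gamma_0(t)$, so it is an endpoint of the current edge and $|t-i|\le0.9$. It follows that $\tau(\gamma(t))=t$ and $|\tau(x)-t|\le0.15$. It also follows that the derivatives of $\tau$ of orders $1,\dots,s$ are bounded by a constant.

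*Step 2: a local potential.* Put $W(t)=(\gamma(t+\eta)-\gamma(t))/\eta$. This is an average of $\gamma'$, so $|W|\le1$ and its derivatives are bounded uniformly in $\eta$. On $\mathcal N$, define

$$\Phi(x)=\int_1^{\tau(x)}\langle W,\gamma'\rangle\,dt+\big\langle W(\tau(x)),\,x-\gamma(\tau(x))\big\rangle .$$

Its derivatives of orders $1,\dots,s$ are bounded by a constant. At $x=\gamma(t)$ the terms containing $\nabla\tau$ cancel, so $\nabla\Phi(\gamma(t))=W(t)$. Also $|\Phi(\gamma(t))-\Phi(\gamma(t'))|\le|t-t'|$ and $|\Phi(\gamma(t))|\le L\le CR^s$.

*Step 3: extension.* Let $P_z$ be the Taylor polynomial of $\Phi$ at $z$ of degree $s-1$. For $z=\gamma(t)$ and $z'=\gamma(t')$, we claim

$$|\partial^\nu(P_z-P_{z'})(z)|\le C|z-z'|^{s-|\nu|},\qquad|\nu|<s.\tag{13}$$

If $|z-z'|<\frac1{10}$, this is Taylor's theorem. Otherwise, (12) applied to the nearest vertices gives $|\Phi(z)-\Phi(z')|\le|t-t'|\le C|z-z'|^s$. All other terms are $O((1+|z-z'|)^{s-1-|\nu|})$, so (13) holds.

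We use Whitney's extension theorem (Stein, 1970, Ch. VI) in the following form. Polynomials on a finite set that satisfy (13) and $|\partial^\nu P_z(z)|\le C$ are the Taylor polynomials of a function with $C^s$ norm at most $C'$. For a finite set, Whitney's extension is smooth everywhere.

The Taylor polynomials of $x\mapsto R^{-s}\Phi(Rx)$ at the points $w_k/R\in[0,1]^D$ meet both conditions. Extend them and multiply by a fixed cutoff to obtain $\Psi$. ∎

*Proof of Theorem 4.6(b).* For a small $c_0>0$, put $\rho_j=c_0j^{-2}$ and $\eta_j=\rho_j^{s-1}R_j^{2-s}\le\frac1{10}$. Let $\Psi_j$ be given by Lemma A.6 at stage $j$ with $\eta=\eta_j$. Choose disjoint cubes $o_j+[-2\rho_j,2\rho_j]^D$ inside $[-1,1]^D$, and set

$$\psi(x)=\sum_{j\ge1}\rho_j^{s+1}\,\Psi_j\Big(\frac{x-o_j}{\rho_j}\Big).$$

The $j$-th term has $C^s$ norm $O(\rho_j)$. So for small $c_0$, the function $\psi$ is $C^s$ and its derivatives up to order $s$ have norm at most $\frac12$.

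Let $\varphi_0=\frac12|y|^2$. Let $\varphi_1$ be the restriction to $\mathcal Y$ of the Legendre transform on $\mathbb R^D$ of $\frac12|x|^2+\psi$. Both potentials are $\frac12$-strongly convex. Since $(\mathrm{id}+\nabla\psi)(\mathcal X)\subset\mathcal Y$, their conjugates on $\mathcal X$ are $\frac12|x|^2$ and $\frac12|x|^2+\psi$. So the pair is $(s,2)$-smooth, and $T_0=\mathrm{id}$ and $T_1=\mathrm{id}+\nabla\psi$ are local diffeomorphisms there.

For fixed $j$, let $x_k=o_j+\rho_jw_k/R_j$. By the choice of $\eta_j$,

$$\nabla\psi(x_k)=\rho_j^sR_j^{1-s}(w_{k+1}-w_k)/\eta_j=x_{k+1}-x_k .$$

So these points form a chain. It has at least $4K_j$ steps, where

$$K_j=\Big\lfloor\frac{L_j-2}{4\eta_j}\Big\rfloor\ge3^{j(s+d-2)/d}.$$

Each step has size

$$|T_1(x_k)-T_0(x_k)|\ge\frac{\rho_j\eta_j}{\sqrt2R_j}\ge c\,j^{-3s}\,3^{-j(s-1)/d}.$$

Take the smallest $j$ with $3^{j(s+d-2)/d}\ge3\sqrt n$. Lemma A.4 gives $\mathfrak M_1(\mathcal F)\ge c\,n^{-\alpha/2}(\log n)^{-3s}$. ∎
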